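# Without Smoothness, the Only Consistently Testable Independence Models for Continuous Variables Are Marginal Independence Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider i.i.d. observations from a density that is either unrestricted or known only to be continuous and positive on a cube. We prove that a feature of its conditional independence structure can be learned consistently if and only if it is determined by the marginal independences. A model given by an arbitrary list of conditional independences has a consistent test of pointwise asymptotic level if and only if it is a marginal independence model. In the same setting, we determine the features that can be learned under faithfulness to a member of any given family of ancestral graphs. For the family of all DAGs, these are the functions of the induced bi-directed graph.

## 1 INTRODUCTION

A graphical model is specified by a list of conditional independences read off a graph. Bi-directed graphs are special in that their models can be written down without any conditioning. Drton and Richardson (2003) developed maximum likelihood estimation for the Gaussian versions of these models. They also described the bi-directed graph induced by a DAG and identified the DAGs that are Markov equivalent to a bi-directed graph. Beyond the Gaussian case, a question arises that precedes fitting: which independence models can be checked against data at all?

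Marginal independence can be tested without assumptions. A single conditional independence given a continuous variable cannot (Shah and Peters 2020, Sutherland 2026). These facts do not settle the matter for models, because several untestable statements may jointly define a testable model. Nor do they determine what can be learned about a graph when faithfulness is assumed.

We answer both questions for unrestricted densities, and also for densities that are continuous and positive on a cube. When the independence structure is unrestricted, the learnable features are exactly the functions of the marginal independences (Theorem 5). The testable conditional independence models, graphical or not, are exactly the marginal independence models (Theorem 6). Under faithfulness within a family of ancestral graphs, the only obstacle to learning is a pair of nested models with the same marginal independences (Theorem 9). The negative results concern pointwise consistency, so they apply even though the required sample size may depend on the density.

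Section 2 introduces the models. Section 3 defines learning and testing, gives the positive results, and reviews earlier work. Section 4 contains the main argument. Section 5 treats faithfulness, and Section 6 lists open questions.

## 2 INDEPENDENCE MODELS

Let $V=\{1,\dots,p\}$, and let $X=(X_v\mid v\in V)$ have Lebesgue density $f$ on $[0,1]^V$. Throughout, $\mathbf D$ stands for either of the classes

$$\mathbf D_0=\{\text{all densities}\},\qquad \mathbf D_c=\{\text{continuous, strictly positive densities}\}.$$

Arbitrary densities on $\mathbb R^V$ reduce to $\mathbf D_0$ by a smooth increasing transformation of each coordinate.

### 2.1 STATEMENTS AND STRUCTURES

A *statement* $(A,B\mid C)$ consists of disjoint subsets of $V$ with $A,B\ne\emptyset$. It is *marginal* if $C=\emptyset$. Writing unions by juxtaposition and $f_W$ for marginal densities, the statement holds if $X_A\perp\!\!\!\perp X_B\mid X_C$, that is, if

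$$f_{ABC}\,f_C=f_{AC}\,f_{BC}\quad\text{almost everywhere}.\tag{1}$$

The *structure* $\mathcal I(f)$ is the set of all statements that hold. A structure is *realized* in $\mathbf D$ if it belongs to some $f\in\mathbf D$. Any set $\mathcal L$ of statements defines the model

$$\mathbf M(\mathcal L)=\{f\in\mathbf D\mid \mathcal L\subseteq\mathcal I(f)\}.$$

This is a *marginal independence model* if it equals $\mathbf M(\mathcal K)$ for some set $\mathcal K$ of marginal statements; compare Boege et al. (2022).

We use three elementary facts, which also apply to vector-valued $X_v$.

**(F1)** The densities satisfying a statement form a closed set in $L^1$. Indeed, along a subsequence of a convergent sequence, all four marginals in (1) converge almost everywhere.

**(F2)** If $X$ and $X'$ are independent, the structure of $((X_v,X'_v)\mid v\in V)$ is the intersection of their structures (compare Geiger and Pearl 1993). One inclusion follows by multiplying the identities (1). The other holds because conditioning on $X'_C$ does not change the law of $X$.

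**(F3)** Suppose that a density is, up to normalization, polynomial in a parameter $t\in\mathbb R^k$. If a statement fails for one $t$, then it fails outside the zero set of a non-zero real polynomial. To see this, apply a suitable linear functional to the difference of the two sides of (1), written for the unnormalized density.

A *split* of $(A,B\mid C)$ is a marginal statement $(AC_1,BC_2\mid\emptyset)$, where $C$ is the disjoint union of the possibly empty sets $C_1$ and $C_2$. Each split implies the statement. For a structure $\mathcal J$, define

$$\mathcal J^\circ=\{\text{statements having a split in }\mathcal J\}\subseteq\mathcal J.$$

Then $\mathcal J^\circ$ has the same marginal statements as $\mathcal J$ and is determined by them.

### 2.2 RELATION TO BI-DIRECTED GRAPHS

For an ancestral graph $\Gamma$ on $V$, let $\mathcal I(\Gamma)$ be the set of its m-separation statements (Richardson and Spirtes 2002). Ancestral graphs include undirected graphs, DAGs and bi-directed graphs. A density is *faithful* to $\Gamma$ if $\mathcal I(f)=\mathcal I(\Gamma)$.

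The *induced bi-directed graph* $G(\Gamma)$ has the edge $i\leftrightarrow j$ unless $(i,j\mid\emptyset)\in\mathcal I(\Gamma)$. Since m-separation of sets is defined pairwise, $G(\Gamma)$ encodes all marginal statements of $\mathcal I(\Gamma)$. For a DAG, it joins two vertices when they have a common ancestor, each vertex counting as its own ancestor.

In a bi-directed graph, $A$ and $B$ are m-separated given $C$ iff no path within $ABC$ joins them. Equivalently, for some split there is no edge between $AC_1$ and $BC_2$. Hence

$$\mathcal I(\Gamma)^\circ=\mathcal I(G(\Gamma)).\tag{2}$$

## 3 LEARNING AND TESTING

### 3.1 DEFINITIONS

We observe $n$ independent copies of $X$. Estimators may be randomized, and a test is a measurable function $\varphi_n$ of the sample with values in $[0,1]$. A model is *testable* if, for some $\alpha<1$, there are tests such that $\limsup_n E_f\varphi_n\le\alpha$ for each $f$ in the model and $E_f\varphi_n\to1$ for each other $f\in\mathbf D$.

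Let $\mathbb F$ be a family of structures realized in $\mathbf D$. A *feature* is a function $\theta$ on $\mathbb F$. It is *learnable* if there are estimators such that, for every $f\in\mathbf D$ with $\mathcal I(f)\in\mathbb F$, almost surely $\hat\theta_n=\theta(\mathcal I(f))$ for all large $n$. It is *weakly learnable* if there are estimators such that, for every such $f$,

$$P_f\{\hat\theta_n=\theta(\mathcal I(f))\}>1/2\quad\text{for all large }n.$$

Here and below, how large $n$ must be may depend on $f$.

We say that $\mathcal I$ *mimics* $\mathcal J$ in $\mathbf D$ if the following holds for every $\alpha$ and every sequence of tests. If each $f\in\mathbf D$ with structure $\mathcal J$ satisfies $E_f\varphi_n\le\alpha$ for all large $n$, then so does some $g\in\mathbf D$ with structure $\mathcal I$.

Take $\alpha=1/2$ and the test that rejects when $\hat\theta_n\ne\theta(\mathcal J)$. This shows that every weakly learnable feature satisfies

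$$\theta(\mathcal I)=\theta(\mathcal J)\quad\text{whenever }\mathcal I,\mathcal J\in\mathbb F\text{ and }\mathcal I\text{ mimics }\mathcal J.\tag{3}$$

### 3.2 POSITIVE RESULTS

The positive halves of our theorems need only standard tools.

**Proposition 1** *(i) For every $\alpha\in(0,1)$, a marginal independence model has a consistent test whose level is at most $\alpha$ at every sample size. (ii) A feature $\theta$ on any family $\mathbb F$ is learnable if*

$$\theta(\mathcal I)=\theta(\mathcal J)\ \text{ for all }\mathcal I\subseteq\mathcal J\text{ in }\mathbb F\text{ with the same marginal statements}.\tag{4}$$

*Proof.* Let $\Psi$ and $\hat\Psi$ be the true and empirical distribution functions. By Kiefer (1961), there is a constant $c_p\ge1$ such that $P(\|\hat\Psi-\Psi\|_\infty>t)\le c_pe^{-nt^2}$. Put $t_n=\{\log(c_pn^2/\alpha)/n\}^{1/2}$, and reject $(A,B\mid\emptyset)$ if

$$\|\hat\Psi_{AB}-\hat\Psi_A\hat\Psi_B\|_\infty>3t_n.$$

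Outside an event of probability at most $\alpha/n^2$, all these statistics are within $3t_n$ of their population values. Then no true statement is rejected, and for large $n$ every false one is. This proves (i). By the Borel–Cantelli lemma, the marginal statements are almost surely identified for all large $n$.

For (ii), take a histogram estimator $\hat f_n$ with $\|\hat f_n-f\|_1\to0$ almost surely for every density (Devroye and Györfi 1985, Ch. 3). Among the $\mathcal I\in\mathbb F$ with the estimated marginal statements, choose one, $\hat{\mathcal I}_n$, that minimizes the $L^1$ distance from $\hat f_n$ to $\mathbf M(\mathcal I)$. If there is no candidate, choose arbitrarily. Each of these distances converges, and by (F1) the limit is zero iff $\mathcal I\subseteq\mathcal I(f)$. Since $\mathbb F$ is finite, eventually $\hat{\mathcal I}_n\subseteq\mathcal I(f)$, and (4) gives $\theta(\hat{\mathcal I}_n)=\theta(\mathcal I(f))$. ∎

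### 3.3 EARLIER NEGATIVE RESULTS

Shah and Peters (2020) proved that a finite-sample level $\alpha$ test of one conditional independence has power at most $\alpha$ against every alternative. They hide information in remote digits of the conditioning variable, an idea that we adapt in Section 4.3. Boeken et al. (2026) ruled out pointwise consistency for finite-precision tests, and Sutherland (2026) gave a negative answer for tests of pointwise asymptotic level. We claim no novelty for a single statement. Baire's theorem is an established tool for such questions; see Dembo and Peres (1994) and Boeken et al. (2026). For causal inference under faithfulness, Robins et al. (2003) showed that uniform consistency can fail where pointwise consistency is available.

The results for a single statement cannot be applied to a list one statement at a time. Consider $\mathcal L=\{(1,2\mid3),(1,3\mid2)\}$. In $\mathbf D_c$, this list is equivalent to $(1,23\mid\emptyset)$, so its model is testable. In $\mathbf D_0$, it also admits the uniform distribution on $[0,\frac12]^3\cup[\frac12,1]^3$, which has no marginal independences, and Theorem 6 will show that the model is not testable. A general argument must therefore preserve all statements of an arbitrary list at once, with no parametrization of the model at hand.

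## 4 THE MAIN RESULT

### 4.1 THE IDEA

We compare two operations that act on each variable separately. The first recodes the variable by a measure-preserving map and leaves the structure unchanged. The second adds independent noise. At a fixed sample size, rapidly oscillating recodings imitate noise, and Baire's theorem turns this into a statement about pointwise asymptotics.

It then remains to find the statements that survive noise. Survival amounts to an identity between polynomials, and unique factorization forces this identity to come from a split.

### 4.2 AN EXAMPLE

Suppose that $X_1$ and $X_2$ have conditional density $a_z(x_1)b_z(x_2)$ given $X_3=z$. If a noisy observation of $X_3$ leaves two candidates $z,z'$ with weights $t,1-t$, then the conditional density of $(X_1,X_2)$ differs from the product of its marginals by

$$t(1-t)\,\{a_z(x_1)-a_{z'}(x_1)\}\,\{b_z(x_2)-b_{z'}(x_2)\}.$$

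This vanishes for all $z,z'$ only if $a_z$ or $b_z$ does not depend on $z$. The two possibilities are the two splits of $(1,2\mid3)$.

For continuous densities we can only use noise of small amplitude, which mixes nearby values $z,z'$. The statement may then survive because $a_z$ and $b_z$ vary on separate intervals. We overcome this by combining several independent copies of $X$.

### 4.3 NOISE IS IMITATED BY RECODING

A *torus* $\Omega$ is a finite or countable product of circles $\mathbb T=\mathbb R/\mathbb Z$, with its uniform probability measure and a translation-invariant metric for the product topology. A *window* in $\Omega$ is a product of closed arcs of positive length centered at $0$, all but finitely many of which are the whole circle. Windows are path-connected and form a neighborhood base at $0$.

Let $F$ be a density on $\Omega^V$, and let $\xi_v:[0,1]\to\Omega$, $v\in V$, be measure-preserving. Then $F\circ\xi$ is a density on the cube with marginals $F_W\circ\xi_W$. By (1),

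$$\mathcal I(F\circ\xi)=\mathcal I(F).\tag{5}$$

The maps $\xi_v$ can be taken continuous. Indeed, Hilbert's curve $(a,b):[0,1]\to[0,1]^2$ is continuous and measure-preserving, so $a,\ a\circ b,\ a\circ b\circ b,\dots$ are independent, uniform and continuous.

In the other direction, composing $f\in\mathbf D$ coordinatewise with the tent map $\mathbb T\to[0,1]$ gives a density on $\mathbb T^V$ with the same structure. Both passages preserve continuity and positivity. In particular, (F2) shows that the structures realized in $\mathbf D$ are closed under intersection.

A *noise law* is a product probability measure $\nu=\bigotimes_v\nu_v$ on $\Omega^V$. It is *carried by* $U$ if $\nu_v(U)=1$ for all $v$. Adding independent noise with this law changes $F$ to the convolution $F*\nu$.

**Proposition 2** *Let $F$ have structure $\mathcal J$, and let $\nu^{(1)},\nu^{(2)},\dots$ be noise laws such that every $F*\nu^{(j)}$ has structure $\mathcal I$.*

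*(i) If $\nu^{(j)}$ converges weakly to the point mass at $0$, then $\mathcal I$ mimics $\mathcal J$ in $\mathbf D_0$.*

*(ii) If $F$ is continuous and positive, and each window carries $\nu^{(j)}$ for all large $j$, then $\mathcal I$ mimics $\mathcal J$ in $\mathbf D_c$, and hence also in $\mathbf D_0$.*

*Proof.* Let $R$ be the set of families $\rho=(\xi_v,\eta_v)_{v\in V}$ of measure-preserving maps $[0,1]\to\Omega\times\mathbb T$. In case (i), we use Borel maps modulo null sets, with the mean distance as metric. In case (ii), we use continuous maps, with the supremum distance. In both cases we take the maximum over $v$. A limit in measure of measure-preserving maps is measure-preserving, so $R$ is a non-empty complete metric space.

The density $F\circ\xi$ lies in $\mathbf D$ and has structure $\mathcal J$. As an element of $L^1$, it is continuous under convergence in measure of $\xi$. This is clear for continuous $F$. It follows in general by approximation, because composition with $\xi$ preserves $L^1$ norms.

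Now suppose that each $f\in\mathbf D$ with structure $\mathcal J$ has $E_f\varphi_n\le\alpha$ for all large $n$. The closed sets

$$R_N=\{\rho\in R\mid E_{F\circ\xi}\,\varphi_n\le\alpha\text{ for all }n\ge N\}$$

cover $R$. By Baire's theorem, some $R_N$ contains a closed ball with center $(\xi,\eta)$ and radius $\varepsilon>0$.

Choose $\nu=\nu^{(j)}$ as follows. In case (i), the mean distance from $0$ under each $\nu_v$ is at most $\varepsilon$. In case (ii), $\nu$ is carried by a window $U$ of diameter at most $\varepsilon$. Write $\nu_v$ as the image of the uniform measure under a Borel map $s_v:\mathbb T\to\Omega$, with values in $U$ in case (ii). For integers $m\ge1$, put

$$\xi^m_v=\xi_v-s_v(m\eta_v).$$

By translation invariance, $(\xi_v^m,\eta_v)$ is measure-preserving. We claim that

$$E_{F\circ\xi^m}\,\varphi_n\le\alpha\qquad\text{for all }m\ge1,\ n\ge N.\tag{6}$$

In case (i), $(\xi^m,\eta)$ lies in the ball. In case (ii), it does so whenever the $s_v$ are replaced by continuous maps into $U$. Every Borel map $\mathbb T\to U$ is a limit in measure of such maps: approximate it by a step function, and join successive values by paths in $U$ traversed on short arcs. The $L^1$ continuity above then gives (6).

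Fix $n\ge N$. Let $x$ and $y$ be the arrays of values of $\xi$ and $\eta$ at the $n$ sample points. Under Lebesgue measure on the sample space, $(x,y)$ is uniform. Let $\psi(x,y)\in[0,1]$ be the conditional expectation of $\varphi_n$ given $(x,y)$ under this measure, and set

$$\Phi(x,z)=\prod_{k=1}^nF\big(x^{(k)}-s(z^{(k)})\big).$$

As $m\to\infty$,

$$E_{F\circ\xi^m}\,\varphi_n=\iint\psi(x,y)\Phi(x,my)\,dx\,dy\ \longrightarrow\ \iiint\psi(x,y)\Phi(x,z)\,dx\,dy\,dz.\tag{7}$$

Indeed, both integrals are linear in $\Phi$ and bounded by $\|\Phi\|_1$. It therefore suffices to check the limit for functions $h(x)e^{2\pi i\,\ell\cdot z}$ with integer vectors $\ell$, whose span is dense. For $\ell=0$ the two integrals agree, and for $\ell\ne0$ the Riemann–Lebesgue lemma applies.

The limit in (7) is $E_g\varphi_n$ for $g=(F*\nu)\circ\xi$. This density lies in $\mathbf D$, has structure $\mathcal I$ by (5), and does not depend on $n$. By (6), $E_g\varphi_n\le\alpha$ for all $n\ge N$. ∎

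### 4.4 STATEMENTS THAT SURVIVE NOISE

Given a statement $(A,B\mid C)$ and a window $U$, a *box* is a set $\prod_{v\in ABC}(x_v+U)$. A split *holds on the box* if it holds for the conditional law of $X_{ABC}$ given that $X_{ABC}$ lies in the box.

**Proposition 3** *Let $X$ have density $F$ on $\Omega^V$, and let $U$ be a window. Assume that $U=\Omega$ or that $F$ is positive. If $F*\nu$ satisfies $(A,B\mid C)$ for every noise law carried by $U$, then on each box some split of $(A,B\mid C)$ holds.*

*Proof.* Fix a box and a finite Borel partition of each $x_v+U$. Let $h_v$ be positive and constant on each cell, and zero outside $x_v+U$. For $W\subseteq ABC$, put

$$m_W(h)=E\prod_{v\in W}h_v(X_v).\tag{8}$$

For $v\in ABC$, let $\nu_v$ have density proportional to $u\mapsto h_v(x_v-u)$. The marginals of $F*\nu$ on subsets of $ABC$ are convolutions of an integrable and a bounded function, and so are continuous. Thus (1) holds everywhere. Evaluating it at $x$ and cancelling the normalizing constants gives

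$$m_{ABC}\,m_C=m_{AC}\,m_{BC}.\tag{9}$$

Regard the values of $h_v$ as a group of indeterminates attached to $v$. Then (9) is an identity of polynomials. Since the box has positive probability, $m_W$ is non-zero. It has degree one in each group $v\in W$ and involves no other group.

By unique factorization, $m_C=r_1r_2$, where $r_1$ divides $m_{BC}$ and $r_2$ divides $m_{AC}$. Degrees in a group add under multiplication, so each group $v\in C$ occurs in exactly one of $r_1,r_2$. Let $C_i$ be the set of groups occurring in $r_i$. Then

$$m_{ABC}=\frac{m_{AC}}{r_2}\cdot\frac{m_{BC}}{r_1}.$$

By the same count of degrees, the first factor involves only groups in $AC_1$, and the second only groups in $BC_2$.

The coefficients of $m_{ABC}$ are the cell probabilities. Arranged with rows for $AC_1$ and columns for $BC_2$, they therefore form a matrix of rank one. So this split holds on the box for the discretized variables.

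Finally, take refining partitions that generate the Borel sets. One of the finitely many splits occurs infinitely often. It then holds for all of these partitions, and hence for the undiscretized variables. ∎

**Proposition 4** *If $\mathcal J$ is realized in $\mathbf D$, then $\mathcal J^\circ$ is realized in $\mathbf D$ and mimics $\mathcal J$ in $\mathbf D$.*

*Proof.* Let $F^0$ be a density on $\mathbb T^V$ with structure $\mathcal J$, continuous and positive if $\mathbf D=\mathbf D_c$.

- For $\mathbf D_0$, take $F=F^0$ and $U=\Omega=\mathbb T$.
- For $\mathbf D_c$, let $F$ be the density of $2^p$ independent copies from $F^0$. Thus $\Omega=\mathbb T^{2^p}$, and $F$ has structure $\mathcal J$ by (F2). Take $U=[-\delta,\delta]^{2^p}$ with any $\delta\in(0,\frac12)$.

We claim that each statement $\sigma=(A,B\mid C)\notin\mathcal J^\circ$ fails for $F*\nu^\sigma$, for some noise law $\nu^\sigma$ carried by $U$. For $\mathbf D_0$, this is Proposition 3.

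For $\mathbf D_c$, we first show that each split of $\sigma$ fails for $F^0$ on some box with window $[-\delta,\delta]$. Suppose that a split holds on all these boxes. Write $\log F^0_{ABC}=L(x,y)$, where $x$ and $y$ correspond to the two sides of the split. Then

$$L(x,y)-L(x',y)=L(x,y')-L(x',y')\tag{10}$$

whenever $x',y'$ are coordinatewise within $\delta$ of $x,y$. For such $x,x'$, the left side is locally constant in $y$, hence constant, because the torus is connected. It follows that, for arbitrary $y,y'$, the difference $L(x,y)-L(x,y')$ is locally constant in $x$, hence constant. So (10) holds everywhere, and the split belongs to $\mathcal J$. This contradicts $\sigma\notin\mathcal J^\circ$.

There are at most $2^p$ splits. Assign each split to its own copy of $F^0$, and choose for that copy a box on which the split fails. Choose arbitrary boxes for the unused copies. The product of these boxes is a box for $F$, and the copies remain independent conditionally on it. Every split fails on this box, so Proposition 3 proves the claim.

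Now consider the noise laws with components

$$\nu_v(t)=\Big(1-\sum_{\sigma\notin\mathcal J^\circ}t_\sigma\Big)\delta_0+\sum_{\sigma\notin\mathcal J^\circ}t_\sigma\nu_v^\sigma,$$

where $\delta_0$ is the point mass at $0$, $t_\sigma\ge0$ and $\sum t_\sigma\le1$. The density $F*\nu(t)$ is polynomial in $t$ and violates $\sigma$ when $t_\sigma=1$. By (F3), there are arbitrarily small $t$ for which it violates every $\sigma\notin\mathcal J^\circ$. Independent noise preserves marginal independences, so for such $t$ the structure is exactly $\mathcal J^\circ$.

By (5), $\mathcal J^\circ$ is realized in $\mathbf D$. Proposition 2 applies on letting $t\to0$ for $\mathbf D_0$ and $\delta\to0$ for $\mathbf D_c$. ∎

### 4.5 THE CHARACTERIZATION

Let $\mathbb F$ consist of all structures realized in $\mathbf D$. By Proposition 4 and (3), a weakly learnable feature satisfies $\theta(\mathcal J)=\theta(\mathcal J^\circ)$, so it depends only on the marginal statements. Conversely, any such feature is learnable by Proposition 1(ii). We have proved the following.

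**Theorem 5** *Let $\mathbf D$ be $\mathbf D_0$ or $\mathbf D_c$, and let $\theta$ be a feature on the family of all structures realized in $\mathbf D$. The following are equivalent:*

*(i) $\theta$ is learnable;*

*(ii) $\theta$ is weakly learnable;*

*(iii) $\theta(\mathcal J)$ depends only on the marginal statements in $\mathcal J$.*

Next, suppose that $\mathbf M(\mathcal L)$ is testable with asymptotic level $\alpha<1$. The model contains the uniform density. Let $\mathcal J$ be the intersection of the finitely many structures of its members. By Section 4.3, $\mathcal J$ is realized in $\mathbf D$, and clearly $\mathcal L\subseteq\mathcal J$.

Apply Proposition 4 with a level $\alpha'\in(\alpha,1)$. It yields a density $g\in\mathbf D$ with structure $\mathcal J^\circ$ at which the rejection probability is eventually at most $\alpha'$. Since the test is consistent, $g$ belongs to the model. Therefore

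$$\mathcal L\subseteq\mathcal J^\circ.\tag{11}$$

Let $\mathcal K$ be the set of marginal statements in $\mathcal J$. Then $\mathbf M(\mathcal L)\subseteq\mathbf M(\mathcal K)$ by the definition of $\mathcal J$, and the reverse inclusion follows from (11). Together with Proposition 1(i), this gives our result on testing.

**Theorem 6** *Let $\mathbf D$ be $\mathbf D_0$ or $\mathbf D_c$, and let $\mathcal L$ be any set of conditional independence statements. Then $\mathbf M(\mathcal L)$ is testable iff it is a marginal independence model. In that case it has a consistent test that keeps any prescribed level at every sample size.*

### 4.6 REMARK ON SMOOTHNESS

Continuity cannot be replaced by Hölder continuity in these theorems, even with unknown exponent and constant. For a Hölder density, a regular histogram with about $\sqrt n$ cells almost surely has $L^1$ error $O(n^{-\gamma})$ for some $\gamma>0$. Accepting a statement when the histogram is within $1/\log n$ of its model then learns the entire structure. See Neykov et al. (2021) for testing rates under smoothness.

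## 5 LEARNING GRAPHS UNDER FAITHFULNESS

Theorem 5 does not settle the learning of a faithful DAG, since $\mathcal J^\circ$ need not be the structure of any DAG. For restricted families we need noise that produces a prescribed structure.

### 5.1 STRUCTURES NEAR INDEPENDENCE

Call a structure *tame* if there are a torus $\Omega$ and a finite-dimensional space $\mathcal H$ of continuous functions on $\Omega$, containing the constants, such that $\mathcal H^{\otimes V}$ contains densities with this structure arbitrarily close to $1$ in the supremum norm. By (5), tame structures are realized in $\mathbf D_c$.

**Proposition 7** *For every ancestral graph $\Gamma$, the set $\mathcal I(\Gamma)$ is a tame structure.*

*Proof.* Replace each edge $i\leftrightarrow j$ by a new common parent of $i$ and $j$, and each edge $i-j$ by a new common child. Let $S$ be the set of new children and $D$ the resulting DAG. Then $(A,B\mid C)\in\mathcal I(\Gamma)$ iff $A$ and $B$ are d-separated given $CS$ in $D$ (Richardson and Spirtes 2002, §6).

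For each vertex $w$ of $D$, let $b_w$ be a polynomial with one argument for each parent and degree at most one in each argument. Require the absolute values of its coefficients to sum to less than one, and collect all coefficients in $\beta$. Let $c:\mathbb T\to[-1,1]$ have mean zero. For $w\notin S$, give $X_w\in\mathbb T$ the conditional density

$$1+c(x_w)\,b_w\big(c(x_{\mathrm{pa}(w)})\big).$$

For $w\in S$, let $X_w\in\{-1,1\}$ have conditional mean $b_w(c(x_{\mathrm{pa}(w)}))$. Let $F_{\beta,c}$ be the density of $X_V$ given $X_S=(1,\dots,1)$. It satisfies all statements in $\mathcal I(\Gamma)$ and is polynomial in $\beta$ up to normalization.

First take $c(x)=\operatorname{sign}\cos2\pi x$. For $w\notin S$, the variable $X_w$ then consists of its sign $c(X_w)$ and an independent uniform position within a half circle. The signs and $X_S$ form a binary Bayesian network whose parameters range over an open set. Almost all such networks are faithful to $D$ (Meek 1995). Hence a given statement outside $\mathcal I(\Gamma)$ fails, for some $\beta$, conditionally on some value of $X_S$. Changing the signs of some $b_w$, $w\in S$, makes this value $(1,\dots,1)$. By (F3), there is one $\beta$ for which all statements outside $\mathcal I(\Gamma)$ fail.

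By (F1) and dominated convergence, they still fail if $c$ is the continuous function obtained by truncating $r\cos2\pi x$ to $[-1,1]$, with $r$ large. By (F3), they fail for $F_{t\beta,c}$ for all small $t>0$. These densities tend uniformly to $1$ as $t\to0$, and they are polynomials of bounded degree in the $c(x_v)$. ∎

### 5.2 PRODUCING ONE STRUCTURE FROM ANOTHER

The next construction builds a target density from its cumulants. It is related in spirit to Evans' (2018) analysis of hidden variable models near the uniform distribution.

**Proposition 8** *Let $\mathcal I$ and $\mathcal J$ be tame structures with the same marginal statements, and let $0<\delta<1$. There are torus-valued pairs $(X_v,Y_v)$, $v\in V$, whose joint density $K$ is continuous, satisfies $|K-1|\le\delta$, and has structure $\mathcal J$, while $(Y_v\mid v\in V)$ has structure $\mathcal I$.*

*Proof.* Call a non-empty set $W\subseteq V$ *connected* if it has no partition into non-empty sets $W_1,W_2$ with $(W_1,W_2\mid\emptyset)\in\mathcal J$. Using $\mathcal I$ instead gives the same notion.

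*Step 1: the target.* Let $1,e_1,\dots,e_d$ be a basis of the space $\mathcal H$ belonging to $\mathcal I$, with every $e_k$ of mean zero. Write a density $Q\in\mathcal H^{\otimes V}$ with structure $\mathcal I$ as

$$Q(y)=1+\sum_{W\ne\emptyset}\ \sum_{k\in\{1,\dots,d\}^W}q(W,k)\prod_{v\in W}e_{k_v}(y_v).$$

Define $\kappa$ recursively by

$$q(W,k)=\sum_{\pi}\prod_{B\in\pi}\kappa(B,k_B),\tag{12}$$

where $\pi$ runs over the partitions of $W$. As $Q\to1$, all $\kappa(W,k)$ tend to zero.

Moreover, $\kappa(W,k)=0$ if $W$ is not connected. To see this, let $W_1,W_2$ be independent parts of $W$. Proper subsets meeting both parts are not connected, so by induction they contribute nothing to (12). The partitions refining $\{W_1,W_2\}$ contribute $q(W_1,k_{W_1})\,q(W_2,k_{W_2})$, which equals $q(W,k)$ by independence. The remaining term $\kappa(W,k)$ is therefore zero.

*Step 2: pure interactions.* Put $N=2^p(d+1)^p$. Choose a continuous density $F$ with structure $\mathcal J$ so close to $1$ that $|F^{\otimes N}-1|\le\delta/3$. Let $X$ consist of $N$ independent copies from $F$. Define $m_W(h)$ as in (8) for one copy, now with continuous functions $h_v$.

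Let $W$ be connected and $\emptyset\ne W'\subsetneq W$. We claim that some $h$ has $m_{W'}(h)=0$ and $m_W(h)\ne0$. Suppose not. As a linear form in $h_v$, for $v\in W'$ and the other arguments fixed, $m_W$ is then a multiple of $m_{W'}$. For positive $h$, the ratio $m_W/m_{W'}$ is thus unchanged when the $h_v$, $v\in W'$, are successively replaced by $1$. This gives $m_W=m_{W'}m_{W\setminus W'}$ for all positive continuous $h$, which contradicts connectedness.

Use a separate copy for each $W'$, and multiply the corresponding functions at each vertex. After rescaling one of the products, we obtain continuous functions $Z_v$ of $X_v$, $v\in W$, such that

$$E\prod_{v\in W}Z_v=1,\qquad E\prod_{v\in W'}Z_v=0\quad(\emptyset\ne W'\subsetneq W).\tag{13}$$

For a singleton $W$, take $Z_v=1$.

*Step 3: assembly.* For each label $b=(W,k)$ with $W$ connected, construct such functions from a separate group of copies. The $N$ copies suffice. Multiply each function by $|\kappa(W,k)|^{1/|W|}$, and one of them also by the sign of $\kappa(W,k)$. Call the results $Z_v^b$. Given $X$, let the $Y_v$ be independent with densities

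$$g_v(y_v\mid X_v)=1+\sum_{b=(W,k):\,v\in W}Z_v^b\,e_{k_v}(y_v).$$

These functions integrate to one. With $F$ fixed, take $Q$ so close to $1$ that they are positive and their product is within $\delta/3$ of $1$.

The joint density $K=F^{\otimes N}\prod_vg_v$ is then continuous, with $|K-1|\le\delta$. Its marginals are $K_W=F_W^{\otimes N}\prod_{v\in W}g_v$. The factors $g_v$ cancel in (1), so $K$ has structure $\mathcal J$.

The density of $Y$ is $E\prod_vg_v(y_v\mid X_v)$. In the expansion of this product, each vertex selects either the term $1$ or a label. By (13) and independence across labels, a term has mean zero unless each selected label is selected by all of its vertices. The surviving terms correspond to collections of labels with disjoint vertex sets, and each label contributes $\kappa(W,k)\prod_{v\in W}e_{k_v}(y_v)$. By (12), and since $\kappa$ vanishes on sets that are not connected, these terms sum to $Q(y)$. ∎

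### 5.3 THE CRITERION

Let $\mathcal I\subseteq\mathcal J$ be tame structures with the same marginal statements. For $j\ge1$, take $K_j$ from Proposition 8 with $\delta=2^{-j}$, each on its own torus. The product $F=\bigotimes_jK_j$ converges uniformly to a continuous positive density. Its marginals are the products of the marginals of the $K_j$, so it has structure $\mathcal J$, as in (F2).

Let $\nu^{(j)}$ be uniform on the $X$-coordinates of factor $j$ and zero on all other coordinates. Convolution with $\nu^{(j)}$ replaces $K_j$ by its $Y$-marginal. Hence $F*\nu^{(j)}$ has structure $\mathcal I\cap\mathcal J=\mathcal I$.

A window restricts only finitely many coordinates, so it carries $\nu^{(j)}$ for all large $j$. By Proposition 2(ii), $\mathcal I$ mimics $\mathcal J$ in both $\mathbf D_c$ and $\mathbf D_0$. Thus (3) shows that the sufficient condition (4) is also necessary.

**Theorem 9** *Let $\mathbf D$ be $\mathbf D_0$ or $\mathbf D_c$. Let $\mathbb F$ be any family of tame structures, for example the structures of any family of ancestral graphs. For a feature $\theta$ on $\mathbb F$, the following are equivalent:*

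*(i) $\theta$ is learnable;*

*(ii) $\theta$ is weakly learnable;*

*(iii) $\theta(\mathcal I)=\theta(\mathcal J)$ whenever $\mathcal I\subseteq\mathcal J$ are members of $\mathbb F$ with the same marginal statements.*

### 5.4 EXAMPLES

**Corollary 10** *Let $\mathbf D$ be $\mathbf D_0$ or $\mathbf D_c$. In (i) and (ii), assume that the density is faithful to some member of the stated family of graphs.*

*(i) For the family of all DAGs, of all undirected graphs, or of all ancestral graphs, a feature is learnable iff it is a function of the induced bi-directed graph.*

*(ii) The Markov equivalence class is learnable for DAGs with a given number of edges, and for DAGs whose skeleton is a forest. The same holds for undirected graphs.*

*(iii) The model of an ancestral graph is testable iff the graph is Markov equivalent to a bi-directed graph.*

*Proof.* (i) Functions of $G(\Gamma)$ are learnable by Proposition 1. For the converse, Theorem 9 reduces the task to finding, for each $\Gamma$, a member $\Gamma^*$ of the family such that $\mathcal I(\Gamma^*)\subseteq\mathcal I(\Gamma)$, $G(\Gamma^*)=G(\Gamma)$, and $\mathcal I(\Gamma^*)$ depends only on $G(\Gamma)$. For ancestral graphs, take $\Gamma^*=G(\Gamma)$ and use (2). For undirected graphs, complete each connected component.

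For a DAG we use neighborhood containment, as do Textor et al. (2015). Let $r(i)$ be the set of parentless ancestors of $i$, and let $N[i]$ consist of $i$ and its neighbors in $G(\Gamma)$. Then $j\in N[i]$ iff $r(i)\cap r(j)\ne\emptyset$. In particular, a parentless vertex lies in $N[i]$ iff it lies in $r(i)$. Hence

$$r(i)\subseteq r(j)\iff N[i]\subseteq N[j].\tag{14}$$

Fix a topological order of $\Gamma$. Let $\Gamma^*$ contain $i\to j$ if $r(i)\subsetneq r(j)$, or if $r(i)=r(j)$ and $i$ precedes $j$. This is a DAG containing $\Gamma$. A common ancestor $k$ of $i$ and $j$ in $\Gamma^*$ has $\emptyset\ne r(k)\subseteq r(i)\cap r(j)$, so $G(\Gamma^*)=G(\Gamma)$.

The skeleton of $\Gamma^*$ joins the vertices with comparable sets $r(\cdot)$. Its unshielded colliders $i\to k\leftarrow j$ are the triples in which $r(i)$ and $r(j)$ are incomparable subsets of $r(k)$. By (14), both are determined by $G(\Gamma)$. Together they determine the Markov equivalence class (Verma and Pearl 1990).

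(ii) Suppose that $\mathcal I(\Gamma)\subseteq\mathcal I(\Gamma')$ and $G(\Gamma)=G(\Gamma')$. In these graphs, two vertices are non-adjacent iff some set separates them. So the skeleton of $\Gamma'$ is contained in that of $\Gamma$. The two skeletons have equally many edges; for forests, this is because their connected components are those of the common induced bi-directed graph. Hence the skeletons agree, which settles the undirected case.

For DAGs, consider an unshielded triple and a set that separates its endpoints in $\Gamma$, and hence in $\Gamma'$. In either graph, the middle vertex is a collider iff it lies outside this set. So the graphs are Markov equivalent, and Theorem 9 applies.

(iii) By Proposition 7, the smallest structure in the model of $\Gamma$ is $\mathcal I(\Gamma)$. If the model is testable, then (11) and (2) give $\mathcal I(\Gamma)=\mathcal I(G(\Gamma))$. Conversely, by (2), a bi-directed graph defines a marginal independence model. ∎

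For instance, no procedure consistently distinguishes the chain $1\to3\to2$ from the complete DAG on three vertices, even if the density is known to be continuous, positive and faithful to one of the two. In contrast, the chain can be consistently distinguished from $1\to2\to3$, although the two have the same marginal independences.

## 6 CONCLUSION/EXTENSIONS

Among conditional independence models for unrestricted or merely continuous positive densities, consistent testability characterizes the marginal independence models. In the same setting, the induced bi-directed graph is all that can be learned about an otherwise unrestricted faithful DAG. A guarantee of learning more requires a further assumption, such as smoothness of the density or a restriction on the family of graphs. Theorem 9 identifies exactly which restrictions on the family suffice.

Two questions remain open. First, we proved that (4) is necessary for the family of all structures and for families of tame structures. We do not know whether it is necessary for every family. Second, all our variables are continuous. When some take finitely many values, statements that condition only on those variables are testable too, and a corresponding characterization would have to account for them.
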